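\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hardness of Inference for Nearest-Neighbour Epidemics\\ with Random Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an \textit{SIR} epidemic with symmetric infection rates on a
known graph, of which only the final infected set is observed. When
infectious lifetimes are constant, the likelihood can be approximated
in randomised polynomial time. We prove that, unless
$\mathrm{RP}=\mathrm{NP}$, no other distribution of positive lifetimes
with finite mean has this property. For each such distribution it is
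NP-hard to approximate the likelihood within an exponential factor, to
locate the maximum likelihood estimate to within a constant, or to
sample approximately from the posterior. This holds on graphs of maximum
degree four whose edges carry either the unknown rate or one fixed known
rate. For exponential and gamma lifetimes it holds with a single rate on
graphs of bounded degree. For large rates, approximating the likelihood
remains NP-hard on subsets of $\ZZ^3$ with two rates and, for exponential
and gamma lifetimes, on subsets of $\ZZ^d$ with one rate and $d$ large.
We also exhibit snapshots on the square lattice for which every Markov
chain that updates the hidden infection routes locally mixes
exponentially slowly. All the results concern worst-case snapshots.
\end{abstract}

\maketitle

\section{Introduction}

An epidemic among plants is often seen only after it has ended. The
experimenter knows where the hosts were placed, which of them was
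inoculated and which were eventually infected, but not when or from
whom the infection came. The rate of transmission has to be estimated
from this final snapshot.

Bejan, Gibson and Zachary~\cite{BGZ}, following~\cite{Gibson}, treated
this problem for the \textit{SIR} (susceptible, infective, removed)
epidemic by Markov chain Monte Carlo (McMC) on the unobserved routes of
infection. They assumed that every host is infectious for the same
length of time, so that the snapshot is a bond percolation
cluster~\cite{KZ}. As they point out, random lifetimes lead instead to
an oriented and dependent percolation process; see
also~\cite{Kuulasmaa,KR}. Random lifetimes are the usual case in
applications, and the standard Markovian epidemic has exponential ones.
For such models there are exact equations for the final
outcome~\cite{Ball}, which on a general graph have exponential size, and
there are McMC methods which impute a random directed graph~\cite{DO}.

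It has long been known that exact computation is intractable, even for
constant lifetimes~\cite{PB,SD}. A statistician, however, needs only an
approximation, and here the results have been positive. For constant
lifetimes the likelihood is an explicit multiple of an all-terminal
network reliability, for which Guo and Jerrum~\cite{GJ} found a fully
polynomial randomised approximation scheme. The hidden edges can be
sampled by a rapidly mixing local chain~\cite{ALOV}. An approximation
scheme is now known for two-terminal reliability as well, even on
directed graphs~\cite{FFG}. One might therefore expect random lifetimes
to be a technical complication only.

The goal of this paper is to show that they are a real obstruction.
Among distributions of positive lifetimes with finite mean, the point
masses are the only ones for which the likelihood can be approximated
efficiently on all graphs with symmetric rates, unless
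$\mathrm{RP}=\mathrm{NP}$. Any positive variance is enough to make the
problem NP-hard. The hardness extends to the estimation of one real
parameter to constant accuracy, and for the Markovian epidemic it holds
with a common rate on all the edges.

The closest hardness results known to us concern other tasks:
approximate inference in general Bayesian networks~\cite{DL},
reconstruction of an unknown graph from an \textit{SIS}
epidemic~\cite{PvM}, and the search for a most likely cascade from pooled
tests~\cite{MAV}. Our reduction follows the plan, used for spin systems
in~\cite{DFJ,Sly}, of encoding an optimisation problem such as maximum
cut in gadgets with two stable states. What is new is the source of the
two states. With random lifetimes there is a graph on five vertices
through which an epidemic passes more easily in one direction than in
the other, although all the rates are equal. A suitable ring of such
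graphs, once it is known to be wholly infected, was almost certainly
infected either clockwise or anticlockwise. These hidden directions can
be made to interact.

The model is described in Section~\ref{sec:model} and the theorems are
stated in Section~\ref{sec:results}. Section~\ref{sec:rings} contains
the construction and the lemmas on which they rest. The proofs are in
Appendix~\ref{app:proofs}, except for that of slow mixing, which is in
Appendix~\ref{app:mixing}.

\section{Nearest-neighbour interaction model with random lifetimes}
\label{sec:model}

\subsection{Model description}

Let $G$ be a graph with one initially infected vertex $o$, the
\emph{source}. Each edge $\{i,j\}$ has a rate
$\lambda_{ij}=\lambda_{ji}>0$. The vertices have independent lifetimes
$\tau_i$, distributed as a random variable $\tau$. We assume throughout
that
\[
\PP(\tau>0)=1,\qquad \EE\tau<\infty ,
\]
and we call the lifetimes \emph{random} if $\tau$ is not almost surely
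constant. Each edge gives two \emph{arcs}. Given the lifetimes, the arcs
are \emph{open} independently, the arc $i\to j$ with probability
$1-e^{-\lambda_{ij}\tau_i}$. The final infected set $\mathcal C$ consists
of the vertices reachable from $o$ along open arcs. The lifetime and
outgoing arcs of a vertex are independent of those of all other
vertices.

We consider two kinds of network, each with one parameter $\lambda>0$.
In a \emph{two-rate network} every edge has either the rate $\lambda$ or
a known rate $\eps$. In a \emph{single-rate network} every edge has the
rate $\lambda$. Put $\phi(s)=\EE e^{-s\tau}$. Our hardness results for
single-rate networks need the condition
\begin{equation}
\lim_{s\to\infty}s^{\alpha}\phi(s)\in(0,\infty)\quad\text{for some }\alpha>0 .
\label{eq:short}
\end{equation}
It holds for every gamma distribution, with $\alpha$ the shape parameter,
and in particular for the Markovian epidemic.

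\subsection{Incomplete observations}

We observe that $\mathcal C$ equals a given set $V$; this is scenario
$\mathcal S1$ of~\cite{BGZ}. Vertices outside $V$ are called
\emph{healthy}. The likelihood is
\[
\LL(\lambda)=\PP_\lambda(\mathcal C=V).
\]
The input to each computational problem below is a finite network with
$N$ vertices, its source and the set $V$. The distribution of $\tau$ and
the rate $\eps$ are fixed, and constants may depend on them. We call a
task \emph{NP-hard} if an NP-complete problem reduces to it in polynomial
time. A randomised polynomial algorithm for such a task, succeeding with
probability $3/4$, would imply that $\mathrm{RP}=\mathrm{NP}$.

Suppose for comparison that $\tau$ is constant. Then $\LL(\lambda)$ is
the probability that the edges leaving $V$ are closed, multiplied by the
probability that bond percolation on $V$ is connected. By~\cite{GJ} it
can be approximated within a factor $1+\delta$ in randomised time
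polynomial in $N$ and $1/\delta$. On a compact interval
$I\subset(0,\infty)$ the function $\log\LL$ has Lipschitz constant
$O(N^2)$. Evaluation on a grid therefore maximises $\LL$ over $I$ within
a factor $1+\delta$. It also gives the posterior, for the uniform prior on
$I$, within total variation distance $\delta$.

\section{Parameter estimation}
\label{sec:results}

\subsection{Evaluation of the likelihood}

\begin{theorem}
\label{thm:lik}
Let the lifetimes be random and fix $\lambda>0$. There are $\eps,c>0$
such that it is NP-hard to approximate $\LL(\lambda)$ within a factor
$e^{cN}$ on two-rate networks of maximum degree four. If
\eqref{eq:short} holds, the same is true on single-rate networks whose
degrees are bounded by a suitable constant.
\end{theorem}

The order of the exponent cannot be improved: with bounded degrees, a
likelihood which is not zero lies between $e^{-CN}$ and $1$.

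\subsection{Maximum likelihood estimates and posterior distributions}

McMC methods never evaluate the likelihood, so Theorem~\ref{thm:lik}
does not by itself rule out efficient inference on $\lambda$. The next
theorem does.

\begin{theorem}
\label{thm:est}
Let the lifetimes be random. There are $\eps,c>0$ and a compact interval
$I\subset(0,\infty)$ such that the following hold on two-rate networks of
maximum degree four.
\begin{enumerate}
\item[(i)] It is NP-hard to find a number within distance $c$ of the set
\[
\{\lambda>0:\ \LL(\lambda)\ge e^{-cN}\sup\LL\},
\]
even when this set is known to lie in $I$. In particular, it is NP-hard
to find a maximum likelihood estimate to within $c$.
\item[(ii)] Fix a prior whose density is bounded away from zero on $I$.
Unless $\mathrm{RP}=\mathrm{NP}$, no randomised polynomial algorithm has
an output which can be coupled with a draw from the posterior so that the
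two differ by at most $c$ with probability at least $3/4$.
\end{enumerate}
If \eqref{eq:short} holds, both statements are true on single-rate
networks whose degrees are bounded by a suitable constant.
\end{theorem}

\subsection{Inference on sparsified plots}

A \emph{plot} in $\ZZ^d$ is the subgraph of the nearest-neighbour lattice
induced by a finite set of sites. The sparsified designs of~\cite{BGZ}
are of this form.

\begin{theorem}
\label{thm:plot}
Let the lifetimes be random and let $\lambda$ be so large that
$\EE(1-e^{-\lambda\tau})^6\ge0.99$. There is $\eps>0$ such that it is
NP-hard to approximate $\LL(\lambda)$ within a factor $2$ on two-rate
plots in $\ZZ^3$. If \eqref{eq:short} holds, there is $d$ such that the
same is true on single-rate plots in $\ZZ^d$.
\end{theorem}

\subsection{McMC on the square lattice}

Our last theorem needs no assumption from complexity theory. It concerns
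the complete square lattice with a single rate and the source at the
origin. A \emph{data-augmentation chain} for $V$ is a Markov chain whose
state records which arcs inside $V$ are open, possibly together with
other variables such as the lifetimes. Its stationary law must give these
arcs their conditional distribution given $\mathcal C=V$.

\begin{theorem}
\label{thm:mix}
Let the lifetimes be random and fix $\lambda>0$. There are $c>0$ and sets
$V_n\subset\ZZ^2$ of $18n+4$ sites such that, for large $n$, every
data-augmentation chain for $V_n$ which changes at most $cn$ arcs in one
step has mixing time at least $e^{cn}$. The same holds if $\lambda$ is
part of the state and has a prior supported on a compact subset of
$(0,\infty)$.
\end{theorem}

\section{Ring networks}
\label{sec:rings}

From now on the lifetimes are random, and edges have the rate $\lambda$
unless stated otherwise. We write
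\[
X=1-e^{-\lambda\tau},\qquad X_i=1-e^{-\lambda\tau_i},\qquad m_k=\EE X^k .
\]

\subsection{Squares, valves and sensors}

A \emph{block} is a graph with two \emph{ports}, which may coincide. Each
port has a \emph{wire} edge leading out of the block. A \emph{passage}
from one port to the other is the event that every vertex of the block is
reachable from the first port by open arcs inside the block, and that the
wire arc leaving the second port is open. A \emph{plain} block is a single
vertex; its passages have probability $m_1$.

A \emph{square} is a cycle $a,x,b,x'$ with ports $a$ and $b$. We call $a$
the \emph{marked} port. The passage from $b$ to $a$ has sign $+$ and the
passage from $a$ to $b$ has sign $-$. For an integrable $f\ge0$ put
\[
W^{\pm}[f]=\EE\big[f(\tau_a);\ \text{the passage of sign }\pm\text{ occurs}\big].
\]
In the next lemma the four lifetimes are independent, but only those of
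$x$ and $x'$ need have the same distribution.

\begin{lemma}
\label{lem:square}
Let $q=\EE X_x$, $A_k=\EE[f(\tau_a)X_a^k]$ and $B_k=\EE X_b^k$. Then
\[
W^+[f]-W^-[f]=q^2(A_2B_1-A_1B_2).
\]
If all four lifetimes are distributed as $\tau$, then $W^+[1]=W^-[1]$, and
$W^+[f]>W^-[f]$ for every strictly increasing $f$.
\end{lemma}

Put $w=W^{\pm}[1]$. A \emph{valve} is the block formed by a square and one
leaf attached to its marked port. Its passages have probabilities
$v_\pm=W^\pm[X]$, and
\[
v_+-v_-=m_1^2\,(m_1m_3-m_2^2)>0 .
\]
For example, if $\tau$ is exponential with mean $1$ and $\lambda=1$, then
$v_+=36/288$ and $v_-=35/288$. For constant lifetimes the difference
would vanish.

A \emph{sensor} is a square whose marked port is joined to a further
vertex outside the block, called a \emph{client}. Every client will be
shared by two sensors. By Lemma~\ref{lem:square}, the direction of passage
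through a sensor affects its chance of infecting the client.

\subsection{Rings}

A \emph{ring} consists of a vertex, its \emph{anchor}, and blocks
$S_1,\dots,S_M$, each with a left and a right port. Wire edges join the
anchor to the left port of $S_1$, the right port of $S_i$ to the left port
of $S_{i+1}$, and the right port of $S_M$ to the anchor. A passage from
left to right is \emph{forward}, and the opposite one is \emph{backward}.

\begin{lemma}
\label{lem:ring}
Suppose that every vertex of a ring is reachable from the anchor by open
arcs of the ring. Then there is an index $j\in\{0,\dots,M\}$, called a
\emph{break}, such that $S_i$ is passed forward for every $i<j$ and
backward for every $i>j+1$.
\end{lemma}

\subsection{The network of a cubic graph}

Let $H$ be a $3$-regular multigraph without loops on $n$ vertices. Let
$\kappa n$ be the size of its maximum cut, so that $0\le\kappa\le3/2$.
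Given positive integers $R$ and $K$, a \emph{ring network} for $H$ is built
as follows.

\begin{enumerate}
\item[(i)] Take a path with $2n-1$ vertices, the \emph{backbone}. Its first
vertex is the source. Its odd-numbered vertices are the anchors of $n$
rings, one for each vertex of $H$.
\item[(ii)] Each ring contains, in this order, a \emph{ramp} of $K$ valves
marked on the left, three groups of $2R$ sensors, and a ramp of $K$ valves
marked on the right. The groups correspond to the three incident edges of
$H$. In each group the first $R$ sensors are marked on the left and the
others on the right.
\item[(iii)] For each edge of $H$ and each $r\le2R$, the $r$th sensors of its
two groups share a client. There are $3Rn$ clients.
\item[(iv)] At most $R^2$ plain blocks may be inserted anywhere in each ring.
Their total number is $Q$.
\end{enumerate}

All these vertices form the observed set $V$. In the two-rate version, the
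two edges at each client have the rate $\eps$, and the maximum degree is
four. In the single-rate version, each client is instead given $D$ healthy
neighbours, which are adjacent to no other vertex of $V$.

If an epidemic goes all the way round a ring, in either direction, the
ramps contribute $(v_+v_-)^K$. If two fronts meet among the sensors, they
contribute only about $v_-^{2K}$. Thus each ring has two likely states.
The small rate, or the healthy neighbours, make it unlikely that a client
carries the infection from one ring to another.

In the two-rate version put $\zeta=\eps$ and $\alpha=0$. In the single-rate
version put $\zeta=\phi(D)$ and take $\alpha$ from~\eqref{eq:short}. For
signs $\sigma,\sigma'$ define
\[
k_{\sigma\sigma'}=
\begin{cases}
w\,\big(W^\sigma[\tau]+W^{\sigma'}[\tau]\big) & \text{(two rates)},\\[2pt]
\lambda^{-\alpha}\big(w^2-(w-v_\sigma)(w-v_{\sigma'})\big) & \text{(single rate)}.
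\end{cases}
\]
These are positive analytic functions of $\lambda$, which do not depend on
$\eps$ or $D$. The quantity $k_{+-}^2-k_{++}k_{--}$ equals
$w^2(W^+[\tau]-W^-[\tau])^2$ in the first case and
$\lambda^{-2\alpha}w^2(v_+-v_-)^2$ in the second. Hence, by
Lemma~\ref{lem:square},
\[
J(\lambda):=\log\frac{k_{+-}^2}{k_{++}k_{--}}>0 .
\]
So neighbouring rings prefer opposite directions, and the likelihood
measures the maximum cut.

\begin{lemma}
\label{lem:main}
Let $I\subset(0,\infty)$ be a compact interval. There are an integer $K_0$
and a constant $C$ with the following property. Let $R\ge2$ and $K=K_0R$,
and let $\eps$ be small enough, or $D$ large enough, depending on $R$ but
not on $H$. Put
\[
g(\lambda)=K_0\log(v_+v_-)+\tfrac32\log(k_{++}k_{--}).
\]
Then, for every ring network and every $\lambda\in I$,
\begin{equation}
\big|\log\LL(\lambda)-Q\log m_1-3Rn\log\zeta-Rn\,(g+\kappa J)\big|\le Cn\log R .
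\label{eq:main}
\end{equation}
Moreover, for every $\lambda>0$,
\begin{equation}
\LL(\lambda)\le(C\zeta\lambda^{-\alpha})^{3Rn}.
\label{eq:global}
\end{equation}
\end{lemma}

\section{Concluding comments}

Constant lifetimes are usually assumed for convenience, because they turn
an epidemic into bond percolation. We have shown that, for general graphs
with symmetric rates, this assumption marks the exact boundary of
efficient likelihood-based inference from a final snapshot, provided that
$\mathrm{RP}\ne\mathrm{NP}$. The reason is that random lifetimes make the
direction of spread matter, while the snapshot does not record it.

The results concern the worst case. The hard snapshots are specially
constructed, and the constants $1/c$, $1/\eps$, $D$ and $d$ are very large.
We do not claim that McMC fails on data typical of the model. The theorems
show that a guarantee for random lifetimes must use some property of the
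data or of the network, whereas for constant lifetimes none is needed.

Two questions remain open. We do not know whether approximating the
likelihood of the Markovian epidemic is NP-hard on $\ZZ^2$, where we have
proved only slow mixing. Nor do we know whether a single rate suffices for
every lifetime distribution that is bounded away from zero.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
The passage from $a$ to $b$ occurs in one of two disjoint ways. In the
first, both arcs from $a$ into the square are open, at least one of
$x\to b$ and $x'\to b$ is open, and the wire arc from $b$ is open. In the
second, exactly one of these arcs from $a$ is open, say $a\to x$, and
$x\to b$, $b\to x'$ and the wire arc from $b$ are open. The other passage
is described in the same way. Thus
\begin{align*}
W^-[f]&=A_2(2q-q^2)B_1+2(A_1-A_2)\,q\,B_2,\\
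W^+[f]&=B_2(2q-q^2)A_1+2(B_1-B_2)\,q\,A_2,
\end{align*}
and subtraction gives the formula. If all the lifetimes are distributed as
$\tau$, and $(\tau',X')$ is an independent copy of $(\tau,X)$, then
\[
A_2B_1-A_1B_2=\tfrac12\,\EE\big[XX'\,(f(\tau)-f(\tau'))\,(X-X')\big].
\]
This vanishes for constant $f$. It is positive for strictly increasing $f$,
because $X>0$ and $\PP(\tau\ne\tau')>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
Every vertex of a block is reachable inside that block from one of its
ports. Hence, if an open path crosses the block from one port to the other
and leaves by the wire, the corresponding passage occurs.

A self-avoiding path from the anchor goes round the ring either forward or
backward. The blocks whose left ports are reached by open forward paths are
$S_1,\dots,S_j$ for some $j\ge0$. The path to the left port of $S_j$ crosses
and leaves every $S_i$ with $i<j$. If $j<M$, the left port of $S_{j+1}$ is
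reached by a backward path, which crosses and leaves every $S_i$ with
$i>j+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Constants denoted by $C$ or $C_0$ do not depend on $R$, $\eps$, $D$ or $H$.

\emph{1. One client.} For a client $y$, let $E_y$ be the event that at least
one of the arcs from its two sensors to $y$ is open, and that all arcs from
$y$ to healthy vertices are closed. Given the lifetimes $\tau,\tau'$ of the
two marked ports, $E_y$ is independent of the passages of the sensors. Its
conditional probability in the two versions is
\[
1-e^{-\eps(\tau+\tau')}\qquad\text{or}\qquad
\phi(D\lambda)\big(1-e^{-\lambda\tau}e^{-\lambda\tau'}\big).
\]
By~\eqref{eq:short}, $\phi(s)\le Cs^{-\alpha}$ for all $s>0$ and
$\phi(D)\ge D^{-\alpha}/C$ for $D\ge1$. In both versions, therefore,
\begin{equation}
\PP(E_y)\le C\zeta\lambda^{-\alpha}\qquad(\lambda>0).
\label{eq:Ey}
\end{equation}
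The events $E_y$ are independent and all of them occur on
$\{\mathcal C=V\}$. This proves~\eqref{eq:global}.

As $\eps\to0$, or $D\to\infty$, we have uniformly on $I$
\begin{equation}
\PP(E_y\text{ occurs and the sensors of $y$ are passed with signs }\sigma,\sigma')
=(1+o(1))\,\zeta\,k_{\sigma\sigma'} .
\label{eq:pair}
\end{equation}
In the first version this holds because
$\EE\big[\eps(\tau+\tau')-1+e^{-\eps(\tau+\tau')}\big]=o(\eps)$, the integrand
being non-negative. In the second it holds because
$\phi(D\lambda)/\phi(D)\to\lambda^{-\alpha}$ and $W^\sigma[1-X]=w-v_\sigma$.
We take $\eps$ or $D$ such that the factor $1+o(1)$ lies between $e^{-1/R}$
and $e^{1/R}$.

Say that $y$ \emph{leaks} if an arc from $y$ to one of its sensors is open.
Given $E_y$, this has probability
\[
\eta=1-\phi(2\eps)\qquad\text{or}\qquad
\eta=1-\frac{\phi((D+2)\lambda)}{\phi(D\lambda)},
\]
which tends to zero uniformly on $I$.

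By~\eqref{eq:Ey} there is $C_0\ge0$ such that
$\PP(E_y)\le e^{C_0}\zeta\min_{\sigma,\sigma'}k_{\sigma\sigma'}$ on $I$. Choose
$K_0$ so that
\begin{equation}
(v_+/v_-)^{K_0}\ge e^{6C_0}\quad\text{on }I .
\label{eq:K0}
\end{equation}
For an assignment $s$ of signs to the vertices of $H$, put
\[
\Phi(s)=m_1^{Q}\,(v_+v_-)^{Kn}\,\zeta^{3Rn}
\prod_{\{i,j\}\in E(H)}\big(k_{s_i,s_j}\,k_{-s_i,-s_j}\big)^R .
\]
An edge of $H$ contributes $(k_{++}k_{--})^R$ if $s_i=s_j$, and $e^{RJ}$ times
as much otherwise. Hence $\Phi^*=\max_s\Phi(s)$ satisfies
\[
\log\Phi^*=Q\log m_1+3Rn\log\zeta+Rn(g+\kappa J).
\]

\emph{2. Lower bound.} Fix $s$. Require every block of ring $i$ to be passed
forward if $s_i=+$, and backward if $s_i=-$. Require also the arc from each
anchor into its ring in that direction, the backbone arcs leading away from
the source, and all the events $E_y$. Then $\mathcal C=V$. At most two arcs
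are required from each backbone vertex, so independence and~\eqref{eq:pair}
give
\[
\LL(\lambda)\ge m_2^{2n}e^{-3n}\,\Phi(s).
\]

\emph{3. Upper bound.} Let $Y$ be the set of leaking clients. Call a ring
\emph{spoiled} if it is adjacent to a member of $Y$; there are at most $2|Y|$
such rings. A ring which is not spoiled can be entered only through its
anchor. On $\{\mathcal C=V\}$ it therefore has a break, by
Lemma~\ref{lem:ring}. We take a union bound over $Y$ and over the breaks $j$
of the unspoiled rings.

Fix one such choice. An unspoiled ring has \emph{type} $+$ if all its sensors
have index less than $j$, and type $-$ if all have index greater than $j+1$.
Otherwise it is \emph{split}. Let $s_i$ be the type of ring $i$, with $s_i=+$
for split and spoiled rings. We keep only the following requirements. They
involve disjoint sets of vertices and so are independent.

\begin{enumerate}
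\item[(a)] In each unspoiled ring we keep the passages of the plain blocks and
valves given by Lemma~\ref{lem:ring}. At most two blocks are exempt. The plain
blocks thus contribute at most $m_1^{-2}$ times their factor in $\Phi(s)$.

In a ring of type $\pm$, one whole ramp is passed with sign $-$, so the valves
contribute at most $v_-^Kv_+^{K-2}\le v_-^{-2}(v_+v_-)^K$. In a split ring, the
valves of the first ramp have indices at most $j$ and those of the second have
indices at least $j+1$. Every valve which is not exempt is then passed with
sign $-$. By~\eqref{eq:K0} the valves contribute at most
\[
v_-^{2K-2}\le v_-^{-2}(v_+v_-)^K e^{-6C_0R}.
\]

\item[(b)] For a client both of whose rings have a type, we keep $E_y$ and the
passages of its two sensors. By~\eqref{eq:pair} they contribute at most
$e^{1/R}$ times the client's factor in $\Phi(s)$.

\item[(c)] For any other client we keep $E_y$, and also the leak if $y\in Y$.
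This contributes at most $e^{C_0}$ times the client's factor in $\Phi(s)$, with
a further factor $\eta$ if $y\in Y$.
\end{enumerate}

Each ring has $6R$ clients. The loss in (c) caused by a split ring is thus
cancelled by the factor $e^{-6C_0R}$ in (a). The total loss caused by a spoiled
ring is at most
\[
A_R=\max_I\ (v_+v_-)^{-K}\,m_1^{-R^2}\,e^{6C_0R},
\]
which does not depend on $\eps$ or $D$. The chosen term is therefore at most
$e^{Cn}(\eta A_R^2)^{|Y|}\Phi^*$. A ring has at most $CR^2$ possible breaks, so
\[
\LL(\lambda)\le (CR^2)^n\,e^{Cn}\,(1+\eta A_R^2)^{3Rn}\,\Phi^* .
\]
Take $\eps$ so small, or $D$ so large, that $3R\eta A_R^2\le1$ on $I$. Together
with the lower bound this gives~\eqref{eq:main}.
\end{proof}

\subsection{Theorems on general graphs}

We use the following fact:
\begin{equation}
\text{for some $\delta>0$ it is NP-hard, given $H$, to find $\kappa$ to within $\delta$.}
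\label{eq:maxcut}
\end{equation}
Indeed, for graphs $H_0$ of maximum degree three it is NP-hard to approximate
the maximum cut within some constant factor greater than one~\cite{AK}. If
$H_0$ has no isolated vertices, its maximum cut is at least a quarter of its
number of vertices. Take two copies of $H_0$ and join each vertex to its copy by
enough parallel edges to make its degree three. The maximum cut of the resulting
$H$ is twice that of $H_0$ plus the number of added edges. This
gives~\eqref{eq:maxcut}.

The reductions below use real constants determined by the law of $\tau$. They
are needed only to a fixed precision, so rational approximations can be built
into the algorithms.

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
Apply Lemma~\ref{lem:main} with $I=\{\lambda\}$ and $Q=0$. Choose $R$ so that
$C\log R/R\le\delta J/3$, and then fix $\eps$ or $D$. The network has
$N\le C'Rn$ vertices for a constant $C'$. Let $c=\delta J/(3C')$. If
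$\widehat\LL$ is within a factor $e^{cN}$ of $\LL(\lambda)$, then
by~\eqref{eq:main} the number
\[
\frac1J\Big(\frac{\log\widehat\LL}{Rn}-3\log\zeta-g\Big)
\]
is within $2\delta/3$ of $\kappa$. Now apply~\eqref{eq:maxcut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We add a path to the network which confines the maximum of the likelihood to a
set where $J'\ne0$. There the position of the maximum determines $\kappa$.

\emph{1. Choice of the interval.} As $\lambda\to\infty$ we have $w\to1$,
$v_\pm\to1$ and $W^\pm[\tau]\to\EE\tau$, so that $J\to0$. Since $J$ is positive
and analytic, $J'$ has at most countably many zeros. For $t>0$ put
\[
h(\lambda)=\log(m_1-m_2)+t\log m_1 .
\]
This tends to $-\infty$ at both ends of $(0,\infty)$; let $h^*$ be its maximum.
As $m_1'>0$, any given $\lambda$ is a stationary point of $h$ for at most one
value of $t$. We may therefore fix $t$ so that $J'\ne0$ at every maximiser of
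$h$. Then, for some $\beta>0$, $J'$ has no zero in the compact set
$U=\{h\ge h^*-\beta\}$. Let $I\subset(0,\infty)$ be a compact interval containing
$U$ in its interior, and take $K_0$ and $g$ from Lemma~\ref{lem:main}.

\emph{2. The added path.} Let $P$ be a positive integer. Take a ring network with
$Q=0$ and attach to its source a path of $(PR+\lceil tPR\rceil)n$ new infected
vertices. The far end of the path becomes the source. Give $PRn$ of the new
vertices one healthy leaf each. The degree bounds are preserved. Each new
infected vertex must infect the next and must not infect its leaf, if it has
one. So the likelihood is multiplied by exactly
$(m_1-m_2)^{PRn}m_1^{\lceil tPR\rceil n}$.

For the extended network put
\[
\ell(\lambda)=\frac{\log\LL(\lambda)}{Rn}-3\log\zeta,\qquad
F=g+\kappa J+Ph .
\]
By~\eqref{eq:main},
\begin{equation}
|\ell-F|\le\xi\ \text{ on }I,\qquad\text{where }\xi=C\log R/R .
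\label{eq:lF}
\end{equation}
We take $R$ large enough that $\xi\le1$. Since
$h\le\log m_1\le\log(\lambda\,\EE\tau)$, the bound~\eqref{eq:global} gives
\[
\ell\le C_1+(P-3\alpha)h\quad\text{on }(0,\infty).
\]
On the other hand,~\eqref{eq:lF} gives $\sup\ell\ge Ph^*-C_2$. Neither $C_1$ nor
$C_2$ depends on $P$, $R$, $\eps$, $D$ or $H$. Fix $P>3\alpha$ so large that
\[
C_1+(P-3\alpha)(h^*-\beta)<Ph^*-C_2-4 .
\]
Then the set
\[
\Lambda=\{\lambda>0:\ \ell(\lambda)\ge\sup\ell-4\xi\}
\]
is contained in $U$.

\emph{3. Recovering the cut.} Let $\lambda\in\Lambda$. By~\eqref{eq:lF},
$F\le F(\lambda)+6\xi$ on $I$. For large $R$ both points $\lambda\pm\sqrt\xi$ lie
in $I$, and $|F''|$ is bounded on $I$ uniformly in $R$ and $\kappa$. Taylor's
formula gives $|F'(\lambda)|\le C\sqrt\xi$. Hence
\[
|\kappa-\psi(\lambda)|\le C\sqrt\xi,\qquad\text{where }\ \psi=-\frac{g'+Ph'}{J'} .
\]
Fix $R$ so that this error is at most $\delta/2$, and then fix $\eps$ or $D$.

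The function $\psi$ does not depend on $H$ and is continuous on a neighbourhood
of $U$. For small $c$, a fixed step function therefore recovers $\psi(\lambda)$
to within $\delta/2$ from any number within $c$ of $\lambda\in U$. So any number
within $c$ of $\Lambda$ yields $\kappa$ to within $\delta$. As $N=O(n)$, we may
also take $c$ so small that $cN\le4\xi Rn$. The set in (i) is then contained in
$\Lambda$, and (i) follows from~\eqref{eq:maxcut}.

\emph{4. The posterior.} Since $|F'|$ is bounded on $I$, there is a subinterval,
of length independent of $H$, on which $F\ge\max_IF-\xi$. The supremum of $\ell$
is attained in $U$, so~\eqref{eq:lF} gives $\ell\ge\sup\ell-3\xi$ on this
subinterval. Its prior mass is bounded away from zero. Hence the posterior mass
outside $\Lambda$ is $O(e^{-\xi Rn})$. An algorithm as in (ii) would thus find
$\kappa$ to within $\delta$ with probability at least $2/3$ for large $n$. This
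implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{RP}=\mathrm{NP}$.
\end{proof}

\subsection{Theorem on plots}

A ring network cannot be placed in the lattice using long thin paths, because
their many possible breaks would spoil the error term in~\eqref{eq:main}. We use
thick \emph{cables} instead, each of which behaves like a single vertex.
Distances are in the supremum norm, and $B(z,r)$ is the closed ball in $\ZZ^3$.
Sites at distance one are \emph{$*$-adjacent}.

\begin{proof}[Proof of Theorem~\ref{thm:plot}]
\emph{1. Modules.} Cut the ring network into \emph{modules} of three kinds: an
anchor, a ramp, and the two groups of sensors belonging to an edge of $H$
together with their clients.

With plain blocks inserted, each module is an induced subgraph of $\ZZ^2$. To see
this, put a square on $a=(0,1)$, $(1,1)$, $b=(1,2)$, $(0,2)$, and its leaf or
client at $(0,0)$. Continue from $b$ through $(2,2),(3,2),(3,1),(4,1)$, and repeat
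the pattern with period $(5,0)$. Squares marked on the right are given by the
mirror image in a vertical line. The second group of sensors of an edge of $H$ is
the reflection of the first in the horizontal axis.

A module has at most four loose ends, all on its outer face. Extend them by plain
paths to distinct points among $\pm\rho e_1,\pm\rho e_2$, measured from the centre
of the module, keeping the module within distance $\rho=O(R)$ of its centre. For
an anchor we take $\rho=0$ and use the half-axes directly. Each ring receives
$O(R)$ plain blocks in this way.

\emph{2. Cables.} There remain fewer than $7n$ connections between modules: six
for each ring and $n-1$ for the backbone. Let $n$ be large. Place the modules in
the plane $x_3=0$, with centres on a line of the coarse lattice $10n\ZZ^3$, six
coarse steps apart. Route each connection along the coarse lattice. It takes one
coarse step along its half-axis and rises to a horizontal layer of its own. It
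crosses that layer, avoiding the vertical parts of the other connections, and
descends to its destination in the same way. These routes meet only at the
centres.

Let $\gamma(0),\dots,\gamma(T)$ be the sites of one route, beginning and ending at
distance $\rho+1$ from the respective centres. Then $T=O(n^2)$. Its cable is
\[
\Gamma=\bigcup_{u=0}^{T}B(\gamma(u),r(u)),\qquad
r(u)=\min\{\lfloor u/4\rfloor,\lfloor(T-u)/4\rfloor,n\},
\]
with ports $\gamma(0)$ and $\gamma(T)$. Near a module the cables lie in narrow
cones around different half-axes, and elsewhere the routes are at least $10n$
apart. So different cables are neither overlapping nor adjacent, and a cable is
joined to the modules only by one edge at each port.

Let $V\subset\ZZ^3$ be the union of the modules and cables. In the two-rate version
the plot is $V$. In the single-rate version we add the healthy sites $y\pm e_k$,
$4\le k\le d$, for every client $y$, so that $D=2(d-3)$. Contracting each cable to
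a plain vertex gives a ring network, provided that $R$ is large. Denote the
likelihood of this ring network by $\LL_0$.

\emph{3. A cable conducts.} Call a site of $\Gamma$ \emph{good} if all its outgoing
arcs are open, and \emph{bad} otherwise. Sites are bad independently, each with
probability at most $1-m_6\le0.01$. We claim that, with probability at least $1/2$,
the two ports are joined by a path of good sites of $\Gamma$, the ports included.

Let $\mathcal K_u$ be the $*$-connected cluster of bad sites containing $\gamma(u)$,
which is empty if that site is good. It contains a site at distance at least $r$
from $\gamma(u)$ with probability at most $26^r(0.01)^{r+1}$. Each value $r<n$ is
taken by $r(u)$ at most eight times. Hence, except on an event of probability at
most
\[
\frac{0.08}{1-0.26}+(T+1)(0.26)^n\le\frac12,
\]
we have $\mathcal K_u\subseteq B(\gamma(u),r(u)-1)$ for all $u$. In particular both
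ports are then good.

We use the following fact~\cite{Kesten,Timar}. If $\mathcal K\subset\ZZ^3$ is finite
and $*$-connected, the sites which are $*$-adjacent to $\mathcal K$ and lie in the
infinite component of its complement form a connected subset of the
nearest-neighbour lattice. For $\mathcal K_u$ this exterior boundary lies in
$B(\gamma(u),r(u))$, and so consists of good sites of $\Gamma$. Both ports lie outside
$B(\gamma(u),r(u)-1)$, and hence in the infinite component.

Now follow $\gamma$ until the next site $\gamma(u)$ is bad. Move along the exterior
boundary of $\mathcal K_u$ to the site that follows the last visit of $\gamma$ to
$\mathcal K_u$, and continue in the same way. This produces the good path.

\emph{4. Comparison.} Let $Z_\Gamma$ be the probability that every site of $\Gamma$ is
reachable inside $\Gamma$ from at least one port. This event and the event of
Step~3 are increasing in the arcs, and the arcs are increasing functions of
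independent random variables. By the Harris inequality~\cite{Harris}, both occur
with probability at least $Z_\Gamma/2$. When they do, the whole cable is reachable
from either port and both arcs leaving it are open.

Let $\LL_1$ be the probability of the observed outcome in the contracted network,
given that both outgoing arcs of every contracted vertex are open. Then
$\LL_0\le\LL_1\le m_2^{-7n}\LL_0$. The event defining $\LL_1$ depends only on vertices
outside the cables, and it is necessary for $\mathcal C=V$ on the plot. It is also
sufficient when both of the above events occur in every cable. Therefore
\[
2^{-7n}\LL_0\ \le\ \frac{\LL(\lambda)}{\prod_\Gamma Z_\Gamma}\ \le\ m_2^{-7n}\LL_0 .
\]

Finally, regard $\Gamma$ by itself as a wholly infected plot with a port as its
source. Its likelihood lies between $Z_\Gamma/2$ and $Z_\Gamma$. Approximations within
a factor $2$ for the whole plot and for each cable thus determine $\log\LL_0$ to
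within $Cn$, where $C$ does not depend on $R$. All these plots have size polynomial
in $n$, and $Q=O(Rn)$ is known. By~\eqref{eq:main} we obtain $\kappa$ to within
$C\log R/(RJ)$. Choose $R$ so that this is less than $\delta/2$, then choose $\eps$ or
$d$ by Lemma~\ref{lem:main}, and apply~\eqref{eq:maxcut}.
\end{proof}

\section{Mixing properties of data-augmentation chains}
\label{app:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For $0\le i<n$ put $a_i=(3i+2,i)$ and take the six sites
\[
a_i+\{(-1,0),\ (0,0),\ (1,0),\ (0,1),\ (1,1),\ (0,-1)\}.
\]
They form a plain block followed by a valve with marked port $a_i$. Add the site
$(3n,n+1)$, and then the mirror images of all these sites in the vertical axis.
Finally add the origin and the \emph{top row} $\{(x,n+2):|x|\le3n\}$. The resulting set
$V_n$ induces a ring anchored at the origin. It has $n$ valves on each side of the top
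row, all with the marked port nearer to the anchor. Its other blocks are plain; let
$Q$ be their number.

Condition on all the arcs from $V_n$ to healthy sites being closed. The vertices
remain independent, and the lifetime distribution of a vertex with $k$ healthy
neighbours is reweighted by $(1-X)^k$. Here $k=0$ for marked ports, $k=1$ for the other
ports of the squares, and $k=2$ for their remaining two vertices and for plain blocks.
Put $q=\EE[X(1-X)^2]/\EE[(1-X)^2]$. By Lemma~\ref{lem:square}, the probabilities
$\tilde v_\pm$ of the passages of a valve now satisfy
\[
\tilde v_+-\tilde v_-
=q^2\,\frac{m_3(m_1-m_2)-m_2(m_2-m_3)}{1-m_1}
=q^2\,\frac{m_1m_3-m_2^2}{1-m_1}>0 .
\]
Requiring all the forward passages shows that $\{\mathcal C=V_n\}$ has conditional
probability at least $q^{Q+1}(\tilde v_+\tilde v_-)^n$.

Let $N_+$ and $N_-$ be the numbers of vertices in the top row whose forward and backward
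arcs, respectively, are closed. Let $\theta>0$ be the probability that one wire arc from
a plain block is closed given that the other is open. Define
\[
\Omega_+=\{N_+=0,\ N_->3\theta n\},\qquad \Omega_-=\{N_-=0,\ N_+>3\theta n\}.
\]
We take a union bound over the $O(n)$ breaks given by Lemma~\ref{lem:ring}. Classify
them as in the proof of Lemma~\ref{lem:main}, with the top row in the role of the
sensors.

A split break contributes at most $q^{Q-2}\tilde v_-^{\,2n-2}$. A break of type $+$
contributes at most $q^{Q-2}\tilde v_-^{-2}(\tilde v_+\tilde v_-)^n$. Given its passages,
$N_+=0$ and $N_-$ is binomial with parameters $6n+1$ and $\theta$, so $\Omega_+$ fails with
exponentially small probability. Type $-$ is symmetric. Dividing by the lower bound
above, we find that the stationary law $\pi$ of the chain satisfies
\[
\pi\big((\Omega_+\cup\Omega_-)^c\big)\le e^{-c_1n}
\]
for some $c_1>0$ and all large $n$. By reflection, $\pi(\Omega_+)=\pi(\Omega_-)$. The
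constants $c_1$ and $\theta$ are bounded below for $\lambda$ in a compact set. Using these
lower bounds, both statements remain true when $\lambda$ has a prior on such a set.

A step which changes at most $3\theta n$ arcs cannot lead from $\Omega_+$ to $\Omega_-$.
Start the chain from $\pi$ conditioned on $\Omega_+$. Its law at any time is at most
$\pi/\pi(\Omega_+)\le3\pi$, so it leaves $\Omega_+$ within $T$ steps with probability at most
$3Te^{-c_1n}$. Since $\pi(\Omega_+)\le1/2$, its total variation distance from $\pi$ exceeds
$1/4$ for all $T\le e^{c_1n/2}$ when $n$ is large. The theorem follows with
$c=\min\{3\theta,c_1/2\}$.
\end{proof}

\end{document}
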